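# A MINIMAX INEQUALITY AND EXACT FIXED POINTS FOR SUMS OF CONTINUA WITH NO DOMINANT SUMMAND

Claude

*Autonomous unpublished manuscript*

The minimax inequality of Ding, Kim and Tan is proved in $\mathbb R^d$ with contractible hulls replaced by Minkowski sums of compact connected hulls, provided that no summand supplies more than the fraction $1/(10d^2)$ of the width of the sum in any direction. Under the same proviso, a sum of upper semicontinuous maps with compact connected values which sends a compact convex set into itself has an exact fixed point. If the values have gaps of size at most $\delta$, the error is at most $\delta\sqrt d/2$, and this is best possible. In the exact fixed point theorem the fraction cannot exceed $1/d$ for $d\ge 2$, and $1/2$ is the threshold in the plane. Applications to systems of inequalities are given.

## 1. INTRODUCTION

Fan's minimax inequality [14] and Kakutani's fixed point theorem [18] both rest on convexity, and much work has gone into finding how little of it they need. Eilenberg and Montgomery [13] replaced convex values by acyclic ones. Horvath [16] replaced convex hulls by contractible sets, which led to the $H$-spaces of Bardaro and Ceppitelli [4]. On these spaces Ding, Kim and Tan [10] proved a non-compact two-function inequality and applied it to fixed points and systems of inequalities. Minimax *equalities* survive under mere connectedness assumptions, see König [20] and Ricceri [21]. Fixed points do not. The map of the unit disc which sends $x\ne0$ to $-x/|x|$, and $0$ to the unit circle, is upper semicontinuous with connected values and has no fixed point.

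A second substitute for convexity is aggregation. Suppose that a sum $T_1+\dots+T_m$ of upper semicontinuous compact-valued maps sends a compact convex subset of $\mathbb R^d$ into itself. Kakutani's theorem and the Shapley–Folkman theorem, used as in Starr [23], give a point $x$ whose distance from $\sum_iT_i(x)$ is at most $\sqrt d$ times the largest circumradius of the sets $T_i(x)$. The error need not vanish, however large $m$ is. Exact equilibria have been obtained with a continuum of agents (Aumann [2]), after perturbing the economy (D'Agata [7]), and for generic large games with differentiable payoffs (Carmona and Podczeck [6]).

This paper shows that connectedness and aggregation, each insufficient alone, give exact solutions together. For a non-empty compact $C\subset\mathbb R^d$ and $u\in\mathbb R^d$, put
$$h(C,u)=\max_{y\in C}\langle u,y\rangle,\qquad w(C,u)=h(C,u)+h(C,-u).$$
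We call a family $C_1,\dots,C_m$ of such sets *$\varepsilon$-diffuse* if
$$w(C_i,u)\le\varepsilon\sum_{j=1}^m w(C_j,u)\qquad\text{for all } i \text{ and } u,$$
and *diffuse* if this holds with $\varepsilon=1/(10d^2)$. We prove that, in the situation above, **there is an $x\in T_1(x)+\dots+T_m(x)$ whenever the values are connected and form a diffuse family at every point.** The maps may all be different, and their values may be arbitrarily small or flat. Diffuse sums need not be acyclic (Example 1), so the theorems of [10] and [13] do not apply to them.

The closest earlier results concern sums of copies of one fixed set. Seymour and Zaslavsky [22] and Kane [19] represent a point lying deep in the convex hull of a path-connected set as an exact average. Barba et al. [3], Dobbins [11], and Dobbins and Frick [12] do this, in some cases with unequal weights, for boundaries of plane regions and skeleta of polytopes. A fixed point of the convexified map, however, need not lie deep in the convex hull of its value. Our method is to let each summand choose a *subcontinuum* of its value and enlarge it until its share of the total reaches a set bound. A volume inequality shows that at most $4d^2$ summands are stopped by this bound. The resulting fixed point is then deep in the convex hull of the chosen subcontinua.

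Section 2 contains this argument and the minimax inequality. Section 3 gives the fixed point theorems and examples limiting their constants, and Section 4 treats systems of inequalities. For $d\ge3$ the best constant in the exact fixed point theorem lies between $1/(10d^2)$ and $1/d$; we have not determined it.

## 2. MINIMAX INEQUALITIES

A *continuum* is a non-empty compact connected set. We write $U$ for the closed unit ball of $\mathbb R^d$, $\operatorname{co}$ for the convex hull, $2^X$ for the non-empty subsets of a set $X$, and $\mathcal F(X)$ for the non-empty finite ones. The functions $h(\cdot,u)$ and $w(\cdot,u)$ are additive under Minkowski sums, unchanged by taking convex hulls, and continuous in the Hausdorff metric.

For identical path-connected summands, the following lemma is essentially Kane's bound for designs [19]. The proof adapts his topological argument.

**LEMMA 1.** *Let $C_1,\dots,C_m$ be continua in $\mathbb R^d$ with sum $C$, and let $z\in\mathbb R^d$ satisfy*
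$$\sum_{i\in I}w(C_i,u)\le h(C,u)-\langle u,z\rangle$$
*for every $u$ and every set $I$ of at most $d-1$ indices. Then $z\in C$.*

PROOF: Let $\eta>0$, and choose $R$ with $C_i\subset RU$ for all $i$. A fine triangulation of the unit sphere $S$ provides a finite set $V\subset S$ and a continuous partition of unity $(\mu_v)_{v\in V}$ on $S$ with two properties: at most $d$ of the numbers $\mu_v(u)$ are positive at any $u$, and $\mu_v(u)>0$ implies $|u-v|<\eta$.

Choose distinct primes $\omega_{iv}$, one for each pair $(i,v)$. Let $E_i$ be the closed set of those $u\in S$ for which $\max_v\omega_{iv}\mu_v(u)$ is attained more than once. Outside $E_i$ the maximiser $v_i(u)$ is locally constant, and $|u-v_i(u)|<\eta$.

No point $u$ lies in $d$ of the sets $E_i$. Otherwise the ties would give $d$ edges on at most $d$ vertices, and hence a cycle $v_1,\dots,v_k,v_{k+1}=v_1$ with $k\ge2$ and distinct indices $i_1,\dots,i_k$ such that
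$$\omega_{i_lv_l}\,\mu_{v_l}(u)=\omega_{i_lv_{l+1}}\,\mu_{v_{l+1}}(u)>0\qquad(1\le l\le k).$$
Multiplying these equations contradicts unique factorisation. By compactness there is $\sigma>0$ such that, at each $u\in S$, at most $d-1$ of the numbers
$$\theta_i(u)=\min\{1,\operatorname{dist}(u,E_i)/\sigma\}$$
are less than $1$. Here $\theta_i=1$ if $E_i$ is empty.

Fix $o_i\in C_i$. The open $\eta$-neighbourhood of $C_i$ is path-connected. For each $v$, choose in it a path $p_{iv}$, parametrised by $[0,1]$, from $o_i$ to a point of $C_i$ maximising $\langle v,\cdot\rangle$. For $u\in S$ and $0\le\rho\le1$, define
$$f_i(\rho u)=\begin{cases}p_{i,v_i(u)}(\rho\,\theta_i(u))&\text{if }u\notin E_i,\\ o_i&\text{if }u\in E_i.\end{cases}$$
The finitely many paths $p_{iv}$ all start at $o_i$, so $f_i$ is continuous on $U$.

Let $u\in S$. If $\theta_i(u)=1$, then $\langle u,f_i(u)\rangle\ge h(C_i,u)-2\eta R$. In every case $\langle u,f_i(u)\rangle\ge h(C_i,u)-w(C_i,u)-\eta$. Put $\kappa=m\eta(2R+1)$. By the hypothesis, the map
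$$f(x)=\sum_if_i(x)-z+\kappa x$$
satisfies $\langle u,f(u)\rangle\ge0$ on $S$. It has a zero in $U$ by Brouwer's theorem. Hence $\operatorname{dist}(z,C)\le\kappa+m\eta$, and we let $\eta\to0$. □

The next lemma assigns to each summand a share $t_i$, with a total that depends only on the dimension.

**LEMMA 2.** *Let $C_1,\dots,C_m$ be non-empty compact subsets of $\mathbb R^d$ with sum $C$. There exist $g,c\in\operatorname{co}C$ and $t_1,\dots,t_m\ge0$ with $\sum_it_i\le2d$ such that, for all $u$ and $i$,*
$$w(C,u)\le(d+1)\big(h(C,u)-\langle u,g\rangle\big),\tag{1}$$
$$w(C_i,u)\le t_i\big(h(C,u)-\langle u,c\rangle\big).\tag{2}$$

PROOF: With $g$ the centroid of $\operatorname{co}C$ in its affine hull, (1) is the Minkowski–Radon inequality [5].

Let $E$ be the linear space parallel to this affine hull, and let $n=\dim E$. Then $C_i-C_i\subset E$ for each $i$. The case $n=0$ is trivial, so let $n\ge1$. By the Blaschke selection theorem, $\operatorname{co}C$ contains a centrally symmetric convex body $c+M$, with $M=-M\subset E$, of greatest $n$-dimensional volume. (This is the symmetric kernel of Fáry and Rédei [15].) Let $t_i$ be the diameter of $C_i$ in the norm with unit ball $M$, attained at $a_i,b_i\in C_i$. Then
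$$w(C_i,u)\le t_i\,h(M,u)\le t_i\big(h(C,u)-\langle u,c\rangle\big),$$
which is (2).

The set $Z=\sum_i[a_i,b_i]$ is centrally symmetric and lies in $\operatorname{co}C$. For $\theta>0$ the same is true of $(c+M+\theta Z)/(1+\theta)$. By maximality,
$$\operatorname{vol}(M+\theta Z)\le(1+\theta)^n\operatorname{vol}M.$$

Suppose that $v_i=b_i-a_i\neq0$, and let $P_i$ be the $(n-1)$-dimensional volume of the orthogonal projection of $M$ along $v_i$, with $P_i=1$ if $n=1$. The central chord of $M$ parallel to $v_i$ is a longest one and has length $2|v_i|/t_i$. Thus $\operatorname{vol}M\le2|v_i|P_i/t_i$. Adding the segment $\theta[a_i,b_i]$ to a convex body which contains a translate of $M$ therefore increases its volume by at least
$$\theta|v_i|P_i\ge\tfrac12\theta t_i\operatorname{vol}M.$$
Adding the segments one at a time gives $1+\frac12\theta\sum_it_i\le(1+\theta)^n$. Letting $\theta\to0$, we obtain $\sum_it_i\le2n\le 2d$. □

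We shall use the existence of order arcs [17, Section 14]. If $y$ is a point of a continuum $L\subset\mathbb R^d$, there is an increasing family of continua $\gamma(s)$, $0\le s\le1$, continuous in the Hausdorff metric, with $\gamma(0)=\{y\}$ and $\gamma(1)=L$.

**LEMMA 3.** *Let $A$ be a finite set and $(\beta_a)_{a\in A}$ a continuous partition of unity on $\mathbb R^d$. For $1\le i\le m$, let there be given points $y^i_a\in\mathbb R^d$ $(a\in A)$ and, for each two-element set $e=\{a,b\}\subset A$, a continuum $L^i_e\subset\mathbb R^d$ containing $y^i_a$ and $y^i_b$. For $B\subset A$, let $L^i_B$ be the union of the points $y^i_a$ with $a\in B$ and the sets $L^i_e$ with $e\subset B$.*

*Then there exists $z\in\mathbb R^d$ such that, with $B=\{a:\beta_a(z)>0\}$,*

- (a) *$z\in\sum_i\operatorname{co}L^i_B$;*
- (b) *if $L^1_e,\dots,L^m_e$ is diffuse for every two-element $e\subset B$, then $z\in\sum_iL^i_B$.*

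PROOF: *Step 1. A continuous family of subcontinua.* For $a\ne b$, let $\gamma^i_{ab}$ be an order arc from $\{y^i_a\}$ to $L^i_{\{a,b\}}$. Write $[x]=\min\{1,\max\{0,x\}\}$. For $z\in\mathbb R^d$ and $s\in[0,1]$, put
$$r_a=\frac{\beta_a(z)}{\max_b\beta_b(z)},\qquad q_a=[\,2r_a-1+s\,],$$
$$C_i(z,s)=\bigcup_{a:\,q_a\ge1/2}\Big(\{y^i_a\}\cup\bigcup_{b\ne a}\gamma^i_{ab}\big(\min\{2q_a-1,\,2q_b\}\big)\Big).$$

The term indexed by $a$ is a continuum containing $y^i_a$. Some $a_0$ has $q_{a_0}=1$, and its term contains $L^i_{\{a_0,a\}}$ for every other $a$ with $q_a\ge1/2$. Hence $C_i(z,s)$ is a continuum.

It also depends continuously on $(z,s)$. Near a given $(z,s)$, the terms with $q_a>1/2$ vary continuously and those with $q_a<1/2$ are absent. A term with $q_a=1/2$, when present, is close to the point $y^i_a$, which at $(z,s)$ already belongs to the term of $a_0$.

Put $B(z)=\{a:r_a>0\}$ and $B'(z)=\{a:r_a>1/2\}$. We always have $q_a=0$ outside $B(z)$. If $s=0$, then $q_a=0$ outside $B'(z)$. If $s=1$, then $q_a=1$ on $B'(z)$. Consequently
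$$C_i(z,s)\subset L^i_{B(z)},\qquad C_i(z,0)\subset L^i_{B'(z)}\subset C_i(z,1).\tag{3}$$

*Step 2. A fixed point.* Let $D=\sum_i\operatorname{co}L^i_A$. For $z\in D$ and $s=(s_1,\dots,s_m)\in[0,1]^m$, let $W(z,s)\subset D\times D\times[0,2d]^m$ be the set of all triples $(g,c,t)$ satisfying the conclusion of Lemma 2 for the sets $C_i(z,s_i)$.

This set is non-empty, and $W$ has closed graph by Step 1. It is also convex. Indeed, (1) is linear in $g$; in (2) both factors on the right are non-negative and affine in $(c,t)$, and the set $\{(x,y):x\ge0,\ y\ge0,\ xy\ge k\}$ is convex for every $k\ge0$.

Apply Kakutani's theorem on $D\times[0,1]^m\times D\times D\times[0,2d]^m$ to the map
$$(z,s,g,c,t)\longmapsto\Big\{\Big(\tfrac12(g+c),\ \big([\,s_i+\tfrac1{2d}-t_i\,]\big)_{i=1}^m\Big)\Big\}\times W(z,s).$$
At a fixed point, $z=\frac12(g+c)$, $(g,c,t)\in W(z,s)$, and
$$s_i>0\ \Rightarrow\ t_i\le\frac1{2d},\qquad\qquad s_i<1\ \Rightarrow\ t_i\ge\frac1{2d}.\tag{4}$$
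Write $C_i=C_i(z,s_i)$, $C=\sum_iC_i$, $B=B(z)$ and $B'=B'(z)$. Since $z\in\operatorname{co}C$, assertion (a) follows from (3).

*Step 3. The fixed point is deep.* Assume the hypothesis of (b), and fix $u$. By (2) and (4),
$$w(C_i,u)\le\frac1{2d}\big(h(C,u)-\langle u,c\rangle\big)\qquad\text{if }s_i>0.\tag{5}$$

Let $J=\{j:s_j<1\}$. Since $\sum_jt_j\le2d$, (4) gives $|J|\le4d^2$. Let $e\subset B'$ have two elements. By diffuseness, the indices in $J$ contribute at most $2/5$ of $\sum_jw(L^j_e,u)$. For $j\notin J$ we have $L^j_e\subset C_j$ by (3). Hence $\frac35\sum_jw(L^j_e,u)\le w(C,u)$. A second use of diffuseness gives
$$w(L^i_e,u)\le\frac{w(C,u)}{6d^2}\qquad\text{for every }i.$$

If $B'$ has one element, then $L^i_{B'}$ is a point. Otherwise any two points of $L^i_{B'}$ are linked by a chain of at most three sets $L^i_e$ with $e\subset B'$. In both cases (3) and (1) yield
$$w(C_i,u)\le\frac{w(C,u)}{2d^2}\le\frac{d+1}{2d^2}\big(h(C,u)-\langle u,g\rangle\big)\qquad\text{if }s_i=0.\tag{6}$$

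For $|I|\le d-1$, the estimates (5) and (6) give
$$\sum_{i\in I}w(C_i,u)\le\tfrac12\big(h(C,u)-\langle u,c\rangle\big)+\tfrac12\big(h(C,u)-\langle u,g\rangle\big)=h(C,u)-\langle u,z\rangle.$$
By Lemma 1 and (3), $z\in C\subset\sum_iL^i_B$. □

Let $X$ be a non-empty set and $Y\subset\mathbb R^d$. A *system of connected hulls* on $(X,Y)$ is a family of continua $F^i_A\subset\mathbb R^d$, where $1\le i\le m$ and $A\in\mathcal F(X)$, such that $F^i_A\subset F^i_{A'}$ for $A\subset A'$ and
$$F_A:=F^1_A+\dots+F^m_A\subset Y.$$
The system is *diffuse* if $F^1_A,\dots,F^m_A$ is diffuse for every $A$ with two elements. No width condition is placed on the hulls of larger sets.

**THEOREM 1.** *Let $\{F^i_A\}$ be a diffuse system of connected hulls on $(X,Y)$. Suppose that $\phi,\psi:X\times Y\to\mathbb R\cup\{-\infty,\infty\}$ satisfy the following conditions:*

- (a) *$\phi\le\psi$;*
- (b) *every function $\phi(x,\cdot)$ is lower semicontinuous on $Y$;*
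- (c) *$\min_{x\in A}\psi(x,y)\le0$ whenever $A\in\mathcal F(X)$ and $y\in F_A$;*
- (d) *for some $x_0\in X$, the function $\psi(x_0,\cdot)$ is positive outside a compact set $K\subset Y$.*

*Then $\sup_{x\in X}\phi(x,\hat y)\le0$ for some $\hat y\in K$.*

PROOF: Let $G(x)$ be the closure in $Y$ of $\{y:\psi(x,y)\le0\}$. By (a) and (b), $\phi(x,\cdot)\le0$ on $G(x)$. By (d), $G(x_0)$ is a compact subset of $K$. It therefore suffices to prove the finite intersection property.

Suppose that $\bigcap_{a\in A}G(a)=\emptyset$ for some $A\in\mathcal F(X)$. The complements of the compact sets $G(a)\cap F_A$ cover $\mathbb R^d$. Let $(\beta_a)$ be a partition of unity subordinate to this cover. Apply Lemma 3 with $y^i_a\in F^i_{\{a\}}$ and $L^i_e=F^i_e$. We obtain $z\in F_B\subset F_A$, where $B=\{a:\beta_a(z)>0\}$. Then $z\notin G(a)$ for all $a\in B$, contrary to (c). □

Theorem 1 is the counterpart of Theorem 2 of Ding–Kim–Tan [10], in which the space is arbitrary but the sets $F_A$ must be contractible. The following example shows that no degree of diffuseness makes a sum of continua contractible, or even acyclic.

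**EXAMPLE 1.** Let $m\ge2$, $p_1=3$ and $p_2=\frac12-3(m-1)$. Let $C\subset\mathbb R^2$ be the continuum formed by

- the horizontal segment $[0,1]\times\{0\}$,
- the two vertical segments $\{p_k\}\times[-p_k,1-p_k]$, and
- the part of the line $x+y=1$ with $p_2\le x\le3$.

Let $S$ be the sum of $m$ copies of $C$. These copies form a $(1/m)$-diffuse family.

Since $x+y\ge0$ on $C$, a point $(x,y)\in S$ with $x+y<1$ has no summand on the line $x+y=1$. If $j$ and $l$ summands lie on the first and second vertical segments, then $P\le x<P+1$, where $P=jp_1+lp_2$. Now $-\frac12<P<1$ only when $(j,l)=(0,0)$, which forces $y=0$, or when $(j,l)=(m-1,1)$, which forces $x=\frac12$.

Thus $S$ misses the open triangle with vertices $(\frac12,0)$, $(1,0)$ and $(\frac12,\frac12)$. Two sides of this triangle lie in $C\subset S$, and the third is obtained with $(j,l)=(m-1,1)$. So $S$ has a hole.

## 3. FIXED POINT FORMULATIONS OF THE MINIMAX INEQUALITY

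As in [10], the inequality is equivalent to a statement of Browder type.

**THEOREM 2.** (Open Fibre Version) *Let $\{F^i_A\}$ be a diffuse system of connected hulls on $(X,Y)$. Suppose that $S,T:Y\to2^X$ satisfy the following conditions:*

- (a) *$S(y)\subset T(y)$ for all $y$;*
- (b) *every set $\{y:x\in S(y)\}$ is open in $Y$;*
- (c) *some $x_0\in X$ belongs to $T(y)$ for all $y$ outside a compact set $K\subset Y$.*

*Then $A\subset T(\hat y)$ for some $A\in\mathcal F(X)$ and $\hat y\in F_A$. In particular, $T$ has a fixed point if $X=Y$ and each value of $T$ contains $F_A$ whenever it contains $A$.*

PROOF OF "THEOREM 1 $\Rightarrow$ THEOREM 2": If the conclusion fails, the indicator functions $\phi$ and $\psi$ of the relations $x\in S(y)$ and $x\in T(y)$ satisfy the hypotheses of Theorem 1. Then some $S(\hat y)$ is empty, a contradiction. □

PROOF OF "THEOREM 2 $\Rightarrow$ THEOREM 1": Let $T(y)=\{x:\psi(x,y)>0\}$. Let $S(y)=\{x:\phi(x,y)>0\}$, with $x_0$ adjoined when $y\notin K$. If the conclusion of Theorem 1 fails, every $S(y)$ is non-empty, and Theorem 2 contradicts condition (c) of Theorem 1. □

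We turn to upper semicontinuous maps. A map from a compact metric space to the non-empty compact subsets of $\mathbb R^d$ is upper semicontinuous exactly when its graph is compact. Diffuseness is needed only near the solutions of the convexified problem.

**THEOREM 3.** (Upper Semicontinuous Version) *Let $P$ be a compact metric space, $O\subset P$ an open set and $\pi:\mathbb R^d\to P$ continuous. Suppose that $T_1,\dots,T_m:P\to2^{\mathbb R^d}$ satisfy the following conditions:*

- (a) *each $T_i$ is upper semicontinuous and its values are continua;*
- (b) *$T_1(p),\dots,T_m(p)$ is diffuse for every $p\in O$;*
- (c) *$\pi(z)\in O$ whenever $z\in\sum_i\operatorname{co}T_i(\pi(z))$.*

*Then $z\in\sum_iT_i(\pi(z))$ for some $z\in\mathbb R^d$.*

PROOF: By appending maps with constant value $\{0\}$, we may assume that $m\ge10d^2$. A diffuse family of $m$ sets then remains diffuse when the same ball is added to each member.

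Let $\eta>0$. Each $p\in P$ is the centre of an open ball $N_p$ of radius less than $\eta$ such that $T_i(p')\subset T_i(p)+\eta U$ for all $p'\in N_p$ and all $i$. Choose $\lambda\in(0,\eta)$ so that each subset of $P$ of diameter at most $2\lambda$ lies in some $N_p$. Choose a finite set $A\subset P$ and a continuous partition of unity $(\beta_a)_{a\in A}$ on $P$ such that $\beta_a(p)>0$ implies $\operatorname{dist}(p,a)<\lambda$.

Pick $y^i_a\in T_i(a)$. If $e=\{a,b\}$ has diameter at most $2\lambda$, choose $p_e$ with $e\subset N_{p_e}$ and put
$$L^i_e=T_i(p_e)+\eta U.$$
For the other pairs put $L^i_e=[y^i_a,y^i_b]$.

Lemma 3, applied to the functions $\beta_a\circ\pi$, gives a point $z_\eta$ and a set $B_\eta\subset A$. All points of $B_\eta$ are within $\lambda$ of $\pi(z_\eta)$. Hence, for every pair $e\subset B_\eta$, the point $p_e$ is defined and is within $2\eta$ of $\pi(z_\eta)$.

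The points $z_\eta$ are bounded for $\eta\le1$, so $z_\eta\to z$ along some sequence $\eta\to0$. By upper semicontinuity at $\pi(z)$, for each $\eta'>0$ we eventually have
$$L^i_{B_\eta}\subset T_i(\pi(z))+\eta'U\qquad(1\le i\le m).\tag{7}$$
Lemma 3(a) now gives $z\in\sum_i\operatorname{co}T_i(\pi(z))$, so $\pi(z)\in O$. Therefore eventually $p_e\in O$ for every pair $e\subset B_\eta$, and the families $L^1_e,\dots,L^m_e$ are diffuse. By Lemma 3(b), $z_\eta\in\sum_iL^i_{B_\eta}$. The conclusion follows from (7). □

A compact set has *gaps at most $\delta$* if it is not the union of two non-empty closed sets at distance greater than $\delta$. For $\delta=0$ this means that it is connected.

**THEOREM 4.** (Shapley–Folkman Version) *Let $D\subset\mathbb R^d$ be non-empty, compact and convex, and let $\delta\ge0$. Let $T_1,\dots,T_m:D\to2^{\mathbb R^d}$ be upper semicontinuous with compact values. Suppose that, for every $x\in D$,*

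- (a) *$T_1(x)+\dots+T_m(x)\subset D$;*
- (b) *$T_1(x),\dots,T_m(x)$ is diffuse;*
- (c) *each $T_i(x)$ has gaps at most $\delta$.*

*Then there exist $\hat x\in D$ and $y_i\in T_i(\hat x)$ such that*
$$\Big|\hat x-\sum_iy_i\Big|\le\frac{\delta\sqrt d}2 .$$
*In particular, if the values are connected, then $\hat x\in T_1(\hat x)+\dots+T_m(\hat x)$.*

PROOF: Let $T'_i(x)$ be the union of the segments $[a,b]$ with $a,b\in T_i(x)$ and $|a-b|\le\delta$. The map $T'_i$ has compact graph, and $T_i(x)\subset T'_i(x)\subset\operatorname{co}T_i(x)$. A separation of $T'_i(x)$ would split $T_i(x)$ into two non-empty compact sets. By (c), a closest pair of points of these sets is joined by one of the segments, which is impossible. So $T'_i(x)$ is a continuum.

Apply Theorem 3 to the maps $T'_i$, with $P=O=D$ and $\pi$ the nearest point retraction. The resulting point $\hat x$ lies in $D$ by (a), so
$$\hat x=\sum_i\big(a_i+\theta_i(b_i-a_i)\big),\qquad a_i,b_i\in T_i(\hat x),\quad|a_i-b_i|\le\delta,\quad\theta\in[0,1]^m.$$

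We finish with the usual Shapley–Folkman rounding. Take $\theta$ to be a vertex of the polytope of solutions of these $d$ equations in $[0,1]^m$. Then at most $d$ of its coordinates lie in $(0,1)$. Independently for each $i$, let $y_i=b_i$ with probability $\theta_i$, and $y_i=a_i$ otherwise. The expectation of $|\hat x-\sum_iy_i|^2$ is
$$\sum_i\theta_i(1-\theta_i)|b_i-a_i|^2\le d\delta^2/4,$$
so some outcome satisfies the required bound. □

For diffuse families, Theorem 4 replaces the circumradius in Starr's estimate [23] by half the largest gap. A summand all of whose values are convex need not be small, since it can be split into $10d^2$ equal parts. In particular, Theorem 4 contains Kakutani's theorem. Taking $T_i=\lambda_iT$ gives the following special case.

**COROLLARY 1.** *Let $D\subset\mathbb R^d$ be non-empty, compact and convex, and let $T:D\to2^D$ be upper semicontinuous with compact connected values. If $0\le\lambda_i\le1/(10d^2)$ and $\sum_i\lambda_i=1$, then $\hat x=\sum_i\lambda_iy_i$ for some $\hat x\in D$ and $y_1,\dots,y_m\in T(\hat x)$.*

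The next two examples show that the error in Theorem 4 is best possible, and that the constant in the definition of diffuseness must depend on $d$.

**EXAMPLE 2.** Let $\delta>0$, $m\ge10d^2$ and $D=[0,m\delta]^d$. For every $i$, let $T_i(x)$ be the set of vertices $y$ of $[0,\delta]^d$ such that $y_l=\delta$ if $x_l<\delta/2$, and $y_l=0$ if $x_l>\delta/2$. The hypotheses of Theorem 4 hold. Every point of $\sum_iT_i(x)$ differs from $x$ by at least $\delta/2$ in each coordinate.

**EXAMPLE 3.** Let $d\ge2$ and $\varepsilon>1/d$. Choose weights $0<\lambda_1<\lambda_2=\dots=\lambda_d\le\varepsilon$ with sum $1$, and choose $\gamma\in(\lambda_1,\lambda_2)$. Let $D=[0,1]^d$. Let $T(x)$ be the set of points $y$ on the edges of $D$ such that $y_l=1$ if $x_l<\gamma$, and $y_l=0$ if $x_l>\gamma$. The maps $\lambda_iT$ are upper semicontinuous, and their values are $\varepsilon$-diffuse families of continua.

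Suppose that $x=\sum_i\lambda_iy^i$ with $y^i\in T(x)$. Then $x_l<\gamma$ would imply $x_l=1$, and $x_l>\gamma$ would imply $x_l=0$. So $x_l=\gamma$ for all $l$. Each of $y^2,\dots,y^d$ has at most one non-integer coordinate, so in some coordinate $l$ all of them are integers. Then $x_l\le\lambda_1$ or $x_l\ge\lambda_2$, a contradiction. Obstructions of this kind for skeleta of polytopes appear in [11, 12].

In the plane, the bound given by Example 3 is attained. The last step of the proof is the sweeping argument of Barba et al. [3, Theorem 1].

**THEOREM 5.** *For $d=2$ and $\delta=0$, Theorem 4 remains true with "diffuse" replaced by "$\frac12$-diffuse".*

PROOF: For a plane continuum $C$, let $\widehat C\subset\operatorname{co}C$ be its union with the bounded components of its complement. Being a non-separating plane continuum, $\widehat C$ has a neighbourhood base of closed topological discs. Any such disc that contains a continuum $C'$ also contains $\widehat{C'}$. Hence the maps $x\mapsto\widehat{T_i(x)}$ are upper semicontinuous, and the product of their values is Čech acyclic.

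The coincidence theorem of Eilenberg and Montgomery [13] states that two continuous maps from a compact metric space to $D$ agree somewhere if one of them is onto with acyclic fibres. Apply it to the maps $x$ and $\sum_iy_i$ on the set $\{(x,y_1,\dots,y_m):y_i\in\widehat{T_i(x)}\}$. We obtain $\hat x\in\sum_i\widehat{C_i}$, where $C_i=T_i(\hat x)$.

We remove the hats one at a time. Suppose that $\hat x\in\widehat{C_i}+S$, where $S$ is the sum of the other sets, with or without hats. Then $S$ is a continuum, and $w(S,u)\ge w(C_i,u)$ for all $u$. If $\hat x-S$ missed $C_i$, it would lie in a bounded component of the complement of $C_i$, and so in the interior of $\operatorname{co}C_i$. This would give $w(S,u)<w(C_i,u)$ for $u\neq0$. Hence $\hat x\in C_i+S$. □

## 4. SYSTEMS OF INEQUALITIES

Let $\Delta=\{\alpha\in\mathbb R^d:\alpha_l\ge0,\ \sum_l\alpha_l=1\}$, and let $e_1,\dots,e_d$ be its vertices. Inequalities between vectors are understood coordinatewise.

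**THEOREM 6.** *Let $T_1,\dots,T_m:\Delta\to2^{\mathbb R^d}$ be upper semicontinuous, and suppose that $T_1(\alpha),\dots,T_m(\alpha)$ is a diffuse family of continua for every $\alpha$. Then there exist $\alpha\in\Delta$ and $z\in\sum_iT_i(\alpha)$ such that*
$$z_l\le\langle\alpha,z\rangle\qquad(1\le l\le d).$$

PROOF: For $k\ge1$, let $\pi_k(z)$ be the unique maximiser on $\Delta$ of $\langle\alpha,z\rangle-|\alpha|^2/k$. The map $\pi_k$ is continuous, and comparison with $e_l$ gives $z_l\le\langle\pi_k(z),z\rangle+1/k$. Theorem 3 provides $z^k\in\sum_iT_i(\pi_k(z^k))$. Since $\sum_iT_i$ has compact graph, the pairs $(\pi_k(z^k),z^k)$ have a cluster point $(\alpha,z)$ in that graph. This point has the required property. □

The following consequence is a form of the Gale–Nikaido–Debreu lemma [9] without convex values.

**COROLLARY 2.** *Let $T_1,\dots,T_m:\Delta\to2^{\mathbb R^d}$ be upper semicontinuous with compact values. Suppose that, for every $\alpha$, the family $T_1(\alpha),\dots,T_m(\alpha)$ is diffuse and $\langle\alpha,z\rangle\le0$ for all $z\in\sum_iT_i(\alpha)$. Assume also one of the following:*

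- (i) *all the sets $T_i(\alpha)$ are connected;*
- (ii) *all the sets $T_i(\alpha)$ lie in $\mathbb Z^d$, and any two points of $T_i(\alpha)$ are joined within $T_i(\alpha)$ by steps of the form $\pm e_k$ or $e_k-e_l$.*

*Then there exist $\alpha\in\Delta$ and $y_i\in T_i(\alpha)$ with $\sum_iy_i\le0$.*

PROOF: Case (i) is immediate from Theorem 6.

In case (ii), adjoin to $T_i(\alpha)$ every segment that joins two of its points by a permitted step. This preserves convex hulls and compactness of the graph, so case (i) applies to the enlarged maps. We obtain $\alpha\in\Delta$, points $a_i,b_i\in T_i(\alpha)$ which are equal or differ by a permitted step, and $\theta\in[0,1]^m$ with
$$\sum_i\theta_i(b_i-a_i)\le-\sum_ia_i .$$
Each column $b_i-a_i$ has at most one entry $1$, at most one entry $-1$, and zeros elsewhere. The matrix of the system is therefore totally unimodular. As the right side is integral, there is a solution $\theta\in\{0,1\}^m$. □

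If $T_i(\alpha)$ is the excess demand of agent $i$ at prices $\alpha$, Corollary 2 gives prices at which demand is met with no error. Diffuseness holds, for instance, when every type of agent occurs at least $10d^2$ times, and the multiplicities need not be equal. Case (ii) concerns indivisible goods. The use of unimodularity there is familiar from Danilov, Koshevoy and Murota [8], but here a demand set need not contain all the integer points of its convex hull.

Finally we obtain a minimax theorem for separable systems.

**THEOREM 7.** *Let $Y_1,\dots,Y_m$ be non-empty compact spaces and $g_i:Y_i\to\mathbb R^d$ continuous maps. Put $Y=\prod_iY_i$ and $G(y)=\sum_ig_i(y_i)$. Let $T_i(\alpha)$ be the set of minimisers of $\langle\alpha,\cdot\rangle$ on $g_i(Y_i)$. If $T_1(\alpha),\dots,T_m(\alpha)$ is a diffuse family of continua for every $\alpha\in\Delta$, then*
$$\min_{y\in Y}\max_{1\le l\le d}G_l(y)=\max_{\alpha\in\Delta}\min_{y\in Y}\langle\alpha,G(y)\rangle .$$

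PROOF: The maps $T_i$ have compact graphs. By Theorem 6 there are $\hat\alpha\in\Delta$ and $\hat y\in Y$ with
$$\max_lG_l(\hat y)\le\langle\hat\alpha,G(\hat y)\rangle=\min_{y\in Y}\langle\hat\alpha,G(y)\rangle .$$
Since $\langle\alpha,G(y)\rangle\le\max_lG_l(y)$ for all $\alpha$ and $y$, both extrema are attained and are equal. □

Thus, under the hypotheses of Theorem 7, either the system $G_l(y)\le\rho$ $(1\le l\le d)$ is solvable, or some convex combination of the $G_l$ exceeds $\rho$ everywhere. This is the alternative obtained on $H$-spaces in [10, Theorem 8]. In this setting, the duality gap estimated by Aubin and Ekeland [1] is zero.
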